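# Neural Networks Are More Than Circuit Emulators: Complexity Separations and a Characterization of Emulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-valued circuits can be compiled into neural networks with almost any definable non-linearity. Kratsios, Brugiapaglia, Kim, Cousins and Sáez de Ocáriz Borde, who proved this, asked whether such networks only emulate circuits or can be provably more efficient. We answer this question with unconditional lower bounds. They hold against circuits of any depth that use arbitrary real constants, division, radicals and comparisons.

First, networks over a finite definable dictionary can be compiled back into circuits, at a cost independent of the weights, if and only if every non-linearity is semi-algebraic. Otherwise, in every $L^p$, some function is approximated arbitrarily fast by networks and arbitrarily slowly by circuits. GELU networks have the same advantage over all networks built from exponentials, logarithms and algebraic operations, including tanh networks and softmax attention.

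Second, a separation survives with weights in $[-2,2]$ and constant error. Explicit SwiGLU networks of size $W$ need $\Omega(W^2)$ circuit gates, and $O(W^3)$ gates always suffice. For tanh the two bounds are $\Omega(W\log W)$ and $O(W\log^2W)$.

Third, definability places no limit on approximation rates. Any prescribed rate on the Lipschitz class is attained at fixed depth by some analytic, definable sigmoid. With such an activation every Boolean function of $n$ bits has a network of size $n+O(\log n)$, and the VC dimension, though finite, can grow arbitrarily fast.

*Keywords:* real-valued computation, circuit lower bounds, o-minimality, neural network expressivity.

## 1. The Gap: Compilation Gives Only One Inequality

The complexity-theoretic view of approximation measures a function by the cheapest elementary computation that produces it. In [1], this view is supported by a compilation theorem. A circuit built from arithmetic, radicals and maxima can be turned into a neural network, for any definable dictionary of non-linearities that is not piecewise linear.

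This bounds network complexity from above. To identify the two notions of complexity one also needs the reverse bound, and [1, Section 7.1] leaves it open:

$$\textit{Can a neural network be much smaller than every circuit that approximates it?}\tag{Q}$$

There is good reason to expect a negative answer. The usual activations are built from the exponential, and the arithmetic-geometric mean (AGM) evaluates the exponential to $n$ digits in only $O(\log^2n)$ operations [5, 6]. Nevertheless, the answer is positive.

### 1.1 Emulation: A Qualitative Characterization

**Informal Theorem 1.1** (cf. Theorem 3.1). *Circuits can emulate a definable class of networks if and only if its non-linearities are semi-algebraic. In every other case the gap between the two models is arbitrarily large.*

### 1.2 Complexity Separations: Quantitative Guarantees

The arbitrarily large gaps above use large weights. Table 1 also shows what remains when the weights are bounded, or when only Boolean inputs matter.

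| Non-linearities | Weights | Gates needed to emulate size $W$ | Reference |
|---|---|---|---|
| tanh | in $[-2,2]$ | between $W\log W$ and $W\log^2W$ | Theorem 3.2 |
| SwiGLU | in $[-2,2]$ | between $W^2$ and $W^3$ | Theorem 3.2 |
| SwiGLU and exp | in $[-2,2]$ | at least a tower of height $\Omega(W)$ | Theorem 3.2 |
| semi-algebraic | arbitrary | finite | Theorem 3.1 |
| not semi-algebraic | arbitrary | unbounded for a fixed $W$ | Theorem 3.1 |
| GELU | arbitrary | unbounded, even with exp and log gates | Theorem 4.1 |
| a definable analytic sigmoid | arbitrary | $2^{\Omega(W)}$ on Boolean inputs | Corollary 5.1 |

*Table 1. Worst-case circuit size, up to constants, for emulating a network with bounded output to constant uniform error.*

### 1.3 Implications and Direct Consequences

1. **Circuit complexity does not characterize network complexity.** For SwiGLU, a standard component of language models, the two differ polynomially even with small weights.
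2. **Approximation power distinguishes standard activations.** ReLU constructions transfer to tanh and GELU [3], but some functions are approximated quickly only by GELU networks.
3. **O-minimality alone gives no quantitative bounds.** Definable architectures have finite sample complexity [2]. Definability does not limit how fast this grows with the size.

### 1.4 Related Work

#### 1.4.1 Simulations Between Models

Zhang, Lu and Zhao [3] simulate ReLU networks by many other activations. Tang and Townsend [4] simulate standard networks by rational ones with overhead polynomial in $\log\log(1/\varepsilon)$, and study the advantages of rational activations. Our separations go the other way. Corollary 6.2 shows that a factor $\log\log(1/\varepsilon)$ per neuron is unavoidable, and Theorem 3.1 shows that the overhead must depend on the weights. The upper bounds in Theorem 3.2 follow routinely from the AGM method of Brent and Salamin [5, 6], and serve to calibrate the lower bounds.

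#### 1.4.2 Circuit Lower Bounds

Sigmoidal networks are known to beat threshold circuits [8, 9], and Li, Reichman, Williams and Wu [10] separate them from ReLU networks. Those competitors have no multiplication gates. For circuits that multiply, the classical tools are the degree bound, its gradient form due to Baur and Strassen [11], and Ben-Or's counting of components [12]. We adopt the ideas of passing to the gradient and of encoding a computation by quadratic equations. The new step is to obtain a degree bound from an approximation alone. Lemma A.1 is a crude transcendence measure of the kind studied in [17]. Lemma B.1 is a classical gliding hump argument; see [18] for related uses with networks.

#### 1.4.3 Superexpressive Activations

Maiorov and Pinkus [13] used Kolmogorov's superposition theorem to build an activation for which one fixed architecture is universal; see also [14]. Such activations have infinite VC dimension, so they are not definable. Pfaffian activations have polynomial VC dimension [15]. Theorem 3.3 shows that definable activations come arbitrarily close to the first behaviour. It borrows the superposition step from [13]. Lacunary series are also behind the observation that $\mathbb R_{\rm an}$ is not sharply o-minimal [16].

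### 1.5 Organization of the Paper

Section 2 fixes the models and Section 3 states the main results. Sections 4 and 5 give implications. Section 6 explains the lower-bound technique, and Section 7 concludes. The main proofs are in Appendices A–C.

## 2. Preliminaries

### 2.1 O-Minimality

A structure expanding the real field is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals. We use monotonicity and cell decomposition as in [19]. The relevant structures are the real field, whose definable sets are the semi-algebraic ones, and its expansions $\mathbb R_{\exp}$, $\mathbb R_{\rm an}$ and $\mathbb R_{\rm an,\exp}$ by the exponential, the restricted analytic functions, or both [20]. GELU is definable in the Pfaffian closure of the real field, which is also o-minimal [21].

### 2.2 Neural Networks

A *dictionary* $\mathcal A$ is a finite set of continuous functions $\varsigma:\mathbb R^n\to\mathbb R$, of any arities, definable in one o-minimal structure. Its closure under parallelization is a dictionary in the sense of [1].

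An *$\mathcal A$NN* is a layered network in which each neuron applies a member of $\mathcal A$ to affine functions of the previous layer. The output is an affine function of the last layer. We count biases as weights. The *size* is the number of neurons plus the number of non-zero weights. We write
$$\operatorname{SiLU}(z)=\frac{z}{1+e^{-z}},\qquad \operatorname{SwiGLU}(z,v)=v\operatorname{SiLU}(z),\qquad \operatorname{GELU}(z)=\frac{z}{\sqrt{2\pi}}\int_{-\infty}^ze^{-t^2/2}\,dt.$$

### 2.3 Circuits

Fix an integer $r\ge2$. A *circuit* is a directed acyclic graph whose gates are arbitrary real constants, binary $+$, $\times$ and $\max$, the reciprocal, and $|x|^{1/\ell}$ for $1\le\ell\le r$. It must be defined on the whole input domain. Its size is the number of gates. Up to a constant factor in size, this covers all four gate languages of [1]. An *elementary circuit* may also use $\exp$ and $\log$.

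Our lower bounds for circuits use only that the non-constant gates come from a fixed finite list of semi-algebraic functions. So they also allow discontinuous comparisons.

Let $E_W^{\mathcal A}(f)_p$ be the distance in $L^p([-1,1]^d)$ from $f$ to the $\mathcal A$NNs of size at most $W$. Let $E_S(f)_p$ be the distance to the circuits under discussion of size at most $S$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** $\mathcal A$NNs *outrun* a class of circuits in dimension $d$ if the following holds. For every $1\le p\le\infty$ and all positive sequences $\alpha_W\downarrow0$ and $\beta_S\downarrow0$, there is $f\in L^p([-1,1]^d)$, continuous if $p=\infty$, such that
$$E_W^{\mathcal A}(f)_p\le\alpha_W\quad\text{and}\quad E_S(f)_p\ge\beta_S\qquad\text{for all large }W,S.$$

For example, one may prescribe $\alpha_W=2^{-2^W}$ and $\beta_S=1/\log\log S$.

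## 3. Main Results

### 3.1 Main Qualitative Result: Characterization of Emulation

**Theorem 3.1.** *For a dictionary $\mathcal A$, the following are equivalent.*

1. *Every member of $\mathcal A$ is semi-algebraic.*
2. *For all $d$, $W$ and $\varepsilon>0$ there is $S$ such that every $\mathcal A$NN of size at most $W$ that maps $[-1,1]^d$ into $[-1,1]$ is uniformly within $\varepsilon$ of a circuit of size at most $S$.*

*If some $n$-ary member of $\mathcal A$ is not semi-algebraic, then $\mathcal A$NNs with at most three hidden layers outrun circuits in dimension $n+1$.*

*Proof.* See Appendix B. ∎

Thus tanh, SiLU and GELU networks outrun circuits in the plane. So do networks with softmax attention, since the logistic function is a restriction of attention to a line.

### 3.2 Main Quantitative Result: Separations with Bounded Weights

Let $\operatorname{Cost}_{\mathcal A}(W)$ be the least $S$ with the following property. Every $\mathcal A$NN of size at most $W$ with weights in $[-2,2]$, in any dimension $d$, is within $1/4$ of a circuit of size at most $S$, uniformly on $[-1,1]^d$.

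**Theorem 3.2.** *For all large $W$:*

1. $c\,W\log W\le\operatorname{Cost}_{\{\tanh\}}(W)\le C\,W\log^2W$;
2. $c\,W^2\le\operatorname{Cost}_{\{\mathrm{SwiGLU}\}}(W)\le C\,W^3$;
3. *$\operatorname{Cost}_{\{\mathrm{SwiGLU},\,\exp\}}(W)$ is at least a tower of exponentials of height $\lfloor cW\rfloor$.*

*The lower bounds hold for explicit networks with values in $[-2,2]$.*

*Proof.* See Appendix A. ∎

### 3.3 The Role of Definability

The witnesses in Theorems 3.1 and 3.2 change abruptly near a transcendental hypersurface. For general definable activations, the advantage also appears on Lipschitz classes.

**Theorem 3.3.** *Let $\alpha_W\downarrow0$ be any positive sequence, and let $K_j\subset C([-1,1]^{d_j})$, $j\ge1$, be compact sets. There is a bounded, strictly increasing, real-analytic $\sigma:\mathbb R\to\mathbb R$, definable in $\mathbb R_{\rm an}$, such that for every $j$,*
$$\sup_{f\in K_j}E_W^{\{\sigma\}}(f)_\infty\le\alpha_W\qquad\text{for all large }W.$$
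*Four hidden layers suffice.*

*Proof.* See Appendix C. ∎

Positivity of $\alpha_W$ cannot be dropped. Definable networks of a fixed size have finite VC dimension [2], so they are not dense in a Lipschitz ball. The activation must also be specially constructed, because Pfaffian activations allow only polynomial rates on that ball [15].

## 4. Implication I: Approximation Spaces Depend on the Activation

The proof of Theorem 3.1 also separates transcendental activations from each other.

**Theorem 4.1.** *GELU networks outrun elementary circuits in dimension two.*

*Proof.* See Appendix B.4. ∎

Elementary circuits compute exactly, with constant overhead, all networks built from ReLU, tanh, softplus, ELU, SiLU, SwiGLU, and softmax or layer normalization of fixed arity. They also compute the popular tanh approximation of GELU. In the language of approximation spaces [7], some function therefore has every approximation order for GELU and no positive order for any of these dictionaries.

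## 5. Implication II: Boolean Functions and Sample Complexity

In this section $K$ is the set of $1$-Lipschitz functions from $[-1,1]$ to itself.

**Corollary 5.1.** *There is an activation $\sigma$ as in Theorem 3.3 such that every $F:\{0,1\}^n\to\{0,1\}$ is computed within $1/3$ by a $\sigma$-network of size $n+O(\log n)$ with five hidden layers. Most $F$ need circuits of size $2^{\Omega(n)}$.*

*Proof.* Apply Theorem 3.3 to $K$ with $\alpha_W=2^{-2^W}$. The points $t_x=\sum_i2^{-i}x_i$ are $2^{-n}$-separated, so some $f\in K$ has $f(t_x)=2^{-n}F(x)$. A network of size $O(\log n)$ approximates $f$ within $2^{-n-2}$. Multiply its output by $2^n$. Then prepend one neuron with small input weights, from which $t_x$ is recovered to any accuracy by an affine map.

For a fixed circuit graph of size $S$, the condition that the output exceeds $1/2$ is an existential formula of length $O(S+n)$ in the inputs and constants. Its VC dimension is polynomial in $S+n$ [30]. By Sauer's lemma and a count of the graphs, circuits of size $S$ compute at most $2^{\operatorname{poly}(S,n)}$ of the $2^{2^n}$ functions. ∎

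**Corollary 5.2.** *For every $v:\mathbb N\to\mathbb N$ there is such an activation whose univariate networks of size $W$ have finite VC dimension at least $v(W)$, for all large $W$.*

*Proof.* The class $K$ takes all patterns of values $\pm2\alpha_W$ on points spaced $4\alpha_W$ apart. Hence the networks shatter at least $1/(2\alpha_W)$ points. Choose $\alpha_W$ accordingly. Finiteness follows from [2]. ∎

## 6. Explanation of the Proof Technique: Lifting to a Gradient Variety

We describe the engine behind Theorem 3.2. Put
$$I=[\tfrac12,1],\qquad \varphi\in\{\tanh,\,-\operatorname{SiLU}\},\qquad g(x)=\sum_{i=1}^d\varphi(x_i).$$
Both choices of $\varphi$ satisfy $\varphi''<0$ on $I$.

### 6.1 Step 1: From Circuits to Quadratic Lifts

Call $A\subseteq I^d\times\mathbb R$ *$\delta$-tight* if two conditions hold:

- $y\le g(x)+\delta$ for all $(x,y)\in A$;
- for each $x\in I^d$, some $(x,y)\in A$ has $y\ge g(x)-\delta$.

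A *quadratic lift* of $A$ with $M$ variables is a system of equations of degree at most two whose real solution set in $\mathbb R^M$ has projection $A$ on the first $d+1$ coordinates.

Every semi-algebraic gate has a lift of constant size. For example, $z=\max(a,b)$ holds exactly when $(z-a)(z-b)=0$ and $2z-a-b=s^2$ for some $s$. So the graph and the sublevel sets of a circuit of size $S$, restricted to a box, have lifts with $O(S+d)$ variables.

### 6.2 Step 2: A Lower Bound for Lifts

**Proposition 6.1.** *There are absolute constants $c,\delta_0>0$ with the following property. If $0<\delta\le\min(\delta_0,d^{-2})$, then every quadratic lift of a $\delta$-tight set has at least $c\,d\log\log(1/\delta)$ variables.*

The idea is to maximize $y-q\cdot x$ over $A$. The pairs $(x,q)$ obtained in this way lie near the graph of $\nabla g$. After an arbitrarily small perturbation, they also lie on an algebraic variety of dimension at most $d$ and degree at most $3^{M+1}$.

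Polynomials of degree below $D$ in each variable span at most $3^{M+1}(9D)^d$ dimensions on such a variety. The graph of $\nabla g$ is a product of transcendental curves, and there they span all $D^{2d}$ dimensions. This independence survives the error $\delta$ for $D$ as large as a fixed power of $\log(1/\delta)$. Comparing the two counts bounds $M$.

Taking $A$ to be the graph of a circuit gives a direct-sum theorem for a smooth target.

**Corollary 6.2.** *There are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\min(\varepsilon_0,d^{-2})$, every circuit within $\varepsilon$ of $\sum_{i=1}^d\tanh x_i$ on $[-1,1]^d$ has at least $c\,d\log\log(1/\varepsilon)$ gates.*

## 7. Conclusion

Definable networks are emulated by classical circuits exactly when their non-linearities are semi-algebraic. Otherwise they are provably more efficient. With bounded weights, the advantage is a polylogarithmic factor for tanh and a polynomial factor for SwiGLU. With unbounded weights it is unlimited.

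### 7.1 Future Work

Two questions remain open. First, the exponent in Theorem 3.2(2) lies between $2$ and $3$, and we do not determine it. An algorithm for $n$ digits of $e^x$ using $O(\log n)$ gates would show that it is $2$. Second, our Boolean separation uses a specially constructed activation. We do not know whether tanh or GELU has a superpolynomial advantage over real circuits on Boolean inputs.

## Appendix A. Proof of Theorem 3.2

### A.1 Interpolation on the Graph of $\varphi'$

**Lemma A.1.** *Let $D\ge1$ and $N=D^2$. There are points $\xi_1,\dots,\xi_N\in I$ and real polynomials $L_1,\dots,L_N$ in two variables such that*
$$L_a(\xi_b,\varphi'(\xi_b))=\mathbf 1_{a=b}.$$
*Each $L_a$ has degree below $D$ in each variable and coefficients of absolute value at most $e^{CD^5}$.*

*Proof.* Write $\varphi'=R_1/R_0$ with $R_0,R_1\in\mathbb Z[x,e^x]$, using
$$\tanh'(x)=\frac{4e^{2x}}{(1+e^{2x})^2},\qquad \operatorname{SiLU}'(x)=\frac{e^x(1+e^x+x)}{(1+e^x)^2}.$$
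The meromorphic function $\varphi'$ has infinitely many poles, so it is not algebraic.

Let $P$ have degree below $D$ in each variable and largest coefficient of absolute value $1$. Then $F=R_0^D\,P(x,\varphi')$ is a non-zero combination of the functions $x^ie^{jx}$ with $i<2D$ and $0\le j\le4D$. It therefore solves a constant-coefficient linear differential equation of order at most $10D^2$. Hence the linear map
$$P\longmapsto\big(F^{(k)}(0)\big)_{k<10D^2}$$
is injective. Its matrix has integer entries, and Cauchy's estimates bound them by $e^{CD^3}$. Cramer's rule for a non-singular $N\times N$ submatrix shows that one of these derivatives has absolute value at least $e^{-CD^5}$. By Cauchy's estimates again, $\max_{|z|\le1}|F|\ge e^{-CD^5}$.

The two-constants theorem on $\{|z|<2\}\setminus I$ gives an absolute $\vartheta\in(0,1)$ with
$$\max_{|z|\le1}|F|\le\big(\max_I|F|\big)^{\vartheta}\big(\max_{|z|\le2}|F|\big)^{1-\vartheta}.$$
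The last maximum is at most $C^D$, and $|R_0|^D\le C^D$ on $I$. Thus
$$\max_{x\in I}|P(x,\varphi'(x))|\ge e^{-CD^5}.\tag{A.1}$$

Evaluate the $N$ monomials at $N$ points $(\xi_b,\varphi'(\xi_b))$. Choose the $\xi_b\in I$ to maximize the absolute value of the resulting determinant, which is then non-zero. By Cramer's rule and maximality, the Lagrange polynomials satisfy $|L_a(x,\varphi'(x))|\le1$ on $I$. Now (A.1) bounds their coefficients. ∎

### A.2 Proof of Proposition 6.1

We use three standard facts about complex affine varieties.

- The degrees of the irreducible components of a set defined by $m$ equations of degree at most $3$ sum to at most $3^m$ [25].
- Passing to the closure of a linear projection does not increase the degree [25].
- On an irreducible variety $Y$ of dimension $k$, polynomials of degree at most $t$ span at most $\deg Y\cdot\binom{t+k}{k}$ dimensions [26].

Let $D=\lfloor c_0(\log(1/\delta))^{1/5}\rfloor$ for a small absolute constant $c_0$. Take $\xi_b$ and $L_a$ from Lemma A.1. For $\mathbf b\in\{1,\dots,N\}^d$, put
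$$\xi^{\mathbf b}=(\xi_{b_i})_{i\le d},\qquad q^{\mathbf b}=\nabla g(\xi^{\mathbf b}),\qquad \ell_{\mathbf b}(x,y)=y-q^{\mathbf b}\cdot x.$$

**Step 1: Locating the maximizers.** For each $\mathbf b$, choose a point of the lift with $x=\xi^{\mathbf b}$ and $y\ge g(\xi^{\mathbf b})-\delta$. Let $R$ exceed the norms of these finitely many points. Write $w\in\mathbb R^M$ for the variables of the lift, and add a variable $s$ with the equation $|w|^2+s^2=R^2$. The enlarged system has a compact solution set $V\subset\mathbb R^{M+1}$.

Choose $\mu>0$ with $\varphi''\le-2\mu$ on $I$. By tightness and concavity, every point of $V$ satisfies
$$\ell_{\mathbf b}(x,y)\le g(\xi^{\mathbf b})-q^{\mathbf b}\cdot\xi^{\mathbf b}-\mu|x-\xi^{\mathbf b}|^2+\delta.$$
Comparison with the chosen point shows that every maximizer of $\ell_{\mathbf b}$ on $V$ has $|x-\xi^{\mathbf b}|^2\le2\delta/\mu$.

**Step 2: Removing the constraints.** Let $U$ be the sum of the squares of the equations of $V$. Then $\deg U\le4$ and $U(v)\ge(|v|^2-R^2)^2$. For $\lambda\ge1$, the function $\ell_{\mathbf b}-\lambda U$ attains its maximum on $\mathbb R^{M+1}$. Every maximizer $v$ satisfies
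$$0\le\lambda U(v)\le\ell_{\mathbf b}(v)-\max_V\ell_{\mathbf b}.$$
So, as $\lambda\to\infty$, the maximizers stay bounded and accumulate only at maximizers of $\ell_{\mathbf b}$ on $V$. Fix one $\lambda$ so large that, for every $\mathbf b$, a maximizer has $x$-part $x^{\mathbf b}$ with
$$|x^{\mathbf b}-\xi^{\mathbf b}|^2\le3\delta/\mu.\tag{A.2}$$

**Step 3: The gradient variety.** Write $v=(x,y,z)$. Define $X\subset\mathbb C^{M+1}\times\mathbb C^d$ by
$$\lambda\nabla_xU=-q,\qquad\lambda\,\partial_yU=1,\qquad\nabla_zU=0.$$
These are $M+1$ equations of degree at most $3$. Let $Y$ be the Zariski closure of the projection of $X$ to $(x,q)$. It contains every point $(x^{\mathbf b},q^{\mathbf b})$, because maximizers are critical points.

On the smooth part of each component of $X$ we have $\mathrm d(\lambda U)=\mathrm dy-q\cdot\mathrm dx$. Differentiating gives $\sum_i\mathrm dq_i\wedge\mathrm dx_i=0$. By generic smoothness, this symplectic form vanishes on the generic tangent spaces of each component of $Y$. Hence $\dim Y\le d$. By the three facts above, polynomials of total degree at most $2dD$ span at most
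$$3^{M+1}\binom{(2D+1)d}{d}\le3^{M+1}(9D)^d\tag{A.3}$$
dimensions on $Y$.

**Step 4: Independence.** Consider the $N^d\times N^d$ matrix
$$T_{\mathbf b\mathbf a}=\prod_{i=1}^dL_{a_i}(x_i^{\mathbf b},q_i^{\mathbf b}).$$
Row $\mathbf b$ is a tensor product of $d$ vectors. By Lemma A.1, the $i$-th of them differs from the $b_i$-th unit vector, in $\ell^1$ norm, by at most
$$\eta_i=e^{CD^5}|x_i^{\mathbf b}-\xi_{b_i}|.$$
By (A.2) and $\delta\le d^{-2}$,
$$\sum_i\eta_i\le e^{CD^5}\sqrt{d\delta}\le e^{CD^5}\delta^{1/4}\le\tfrac12,$$
provided $c_0$ and $\delta_0$ are small. So each row of $T$ is within $\ell^1$ distance $\prod_i(1+\eta_i)-1<1$ of the corresponding row of the identity. Thus $T$ is invertible.

The $D^{2d}$ polynomials $\prod_iL_{a_i}(x_i,q_i)$ are therefore linearly independent on $Y$. By (A.3),
$$M+1\ge d\log_3(D/9).$$
This proves the proposition. ∎

### A.3 The Lower Bounds

We construct networks $F(x,y)$ on $[-1,1]^{d+1}$ of size $O(d)$, with weights and values in $[-2,2]$, such that for $x\in I^d$,
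$$F\ge\tfrac12\ \text{ if }y\ge g(x)/d+\eta,\qquad F\le-\tfrac12\ \text{ if }y\le g(x)/d-\eta.\tag{A.4}$$
Suppose that $\eta\le1/5$ and that a circuit $h$ of size $S$ is within $1/4$ of $F$. Since $|g/d|\le4/5$ on $I^d$, the set
$$\{(x,\,d\cdot y):x\in I^d,\ |y|\le1,\ h(x,y)\le0\}$$
is $d\eta$-tight. In each case below $d\eta\le\min(\delta_0,d^{-2})$ for large $d$, so Proposition 6.1 gives
$$S+d\ge c\,d\log\log\frac1{d\eta}.\tag{A.5}$$

**(1) The tanh network.** Take $\varphi=\tanh$ and $\eta=2^{-d}$. The first layer provides
$$u=\tanh(\eta y)-\frac\eta d\sum_i\tanh x_i.$$
Apply the map $u\mapsto\tanh(2u)$ a total of $4d$ times to obtain $F$.

We have $|\tanh(\eta y)-\eta y|\le\eta^3/3$. So if $|y-g/d|\ge\eta$, then $u$ has the sign of $y-g/d$ and $|u|\ge\eta^2/2$. Moreover, $\tanh(2u)\ge\min(\frac12,\frac32u)$ for $u\ge0$, and $(3/2)^4>4$. This proves (A.4). By (A.5), $S\ge c\,d\log d$.

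**(2) The SwiGLU network.** Take $\varphi=-\operatorname{SiLU}$. We have the exact identities
$$\operatorname{SiLU}(z)=\operatorname{SwiGLU}(z,1),\qquad zv=\operatorname{SwiGLU}(z,v)-\operatorname{SwiGLU}(-z,v).$$
So a layer can multiply two values, or pass one value on, at constant cost. Compute $u=y-g(x)/d$. Carry it along while squaring the constant $2$ a total of $d$ times, which produces $\Lambda=2^{2^d}$. Output $F=\psi(\Lambda u)$, where
$$\psi(z)=\operatorname{SiLU}(z+1)-\operatorname{SiLU}(z-1)-1.$$
The function $\psi$ takes values in $[-2,2]$ and tends to $\pm1$ at $\pm\infty$. Hence (A.4) holds with $\eta=C/\Lambda$. By (A.5), $S\ge c\,d^2$.

**(3) Adding the exponential.** In the previous construction, replace squaring by exponentiation. Then $\Lambda$ is a tower of height $d$, and (A.5) gives $S\ge\log\log\Lambda$ for large $d$.

In each case, take $d=\lfloor cW\rfloor$. ∎

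### A.4 The Upper Bounds

We use the following result [5; 6, Chapter 7]. A circuit with $O(\log^2n)$ arithmetic and square-root gates computes $e^x$ on $[-1,1]$ within $2^{-n}$. It performs $O(\log n)$ Newton steps, and each step evaluates a logarithm by $O(\log n)$ AGM iterations.

The logistic function can then be computed within $2^{-n}$ on all of $\mathbb R$ at the same cost. Choose $j$ with $n<2^j\le2n$ and clip the argument $z$ to $[-2^j,2^j]$. Compute $e^{-z/2^j}$ to $Cn$ digits, square it $j$ times, add $1$ and invert.

Both tanh and SwiGLU use one logistic evaluation and $O(1)$ arithmetic gates. Substitution turns a network of size $W$ into a circuit of size $O(W\log^2n)$.

Let $B\ge2$ bound all exact pre-activations and neuron values on the cube. For tanh we may take $B=O(W)$. For SwiGLU each layer replaces a bound $B'$ by at most $(2WB')^2$, so $\log B\le2^{O(W)}$. As long as the error $e_l$ at layer $l$ is at most $1/(2W)$,
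$$e_{l+1}\le(CWB)^2(e_l+2^{-n}).$$
There are at most $W$ layers, so $n=CW\log(WB)$ gives output error at most $1/4$. Then $\log n=O(\log W)$ for tanh and $\log n=O(W)$ for SwiGLU. ∎

## Appendix B. Proofs of Theorems 3.1 and 4.1

Lemmas B.1 and B.3 apply both to circuits and to elementary circuits.

### B.1 From Hard Networks to One Hard Function

**Lemma B.1.** *Fix $p$. Suppose there are $W_0$, $L$ and $c\in(0,1]$ such that, for every $S$, some $\mathcal A$NN $b$ of size at most $W_0$ with $L$ hidden layers has $\|b\|_p\le1$ and $E_S(b)_p\ge c$. Then the conclusion of Definition 2.1 holds for this $p$, using networks with $L$ hidden layers.*

*Proof.* Choose $a_j>0$ with $a_{j+1}\le ca_j/8$ and $2a_j\le\alpha_{jW_0}$. Choose $S_1<S_2<\cdots$ with $\beta_{S_j}\le ca_{j+1}/4$. Let $b_j$ be the given network for $S=2S_j+5$.

Start with $f_0=0$. At least one of $f_{j-1}$ and $f_{j-1}+a_jb_j$ has $E_{S_j}\ge ca_j/2$. Otherwise, subtracting the two approximating circuits and dividing by $a_j$ would contradict the choice of $b_j$. Call this function $f_j$.

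The sequence converges to some $f$, with $\|f-f_j\|_p\le2a_{j+1}\le ca_j/4$. Each $f_j$ is a network of size at most $jW_0$. Therefore
$$E_W^{\mathcal A}(f)_p\le2a_{j+1}\le\alpha_W\qquad\text{for }jW_0\le W<(j+1)W_0,$$
$$E_S(f)_p\ge E_{S_{j+1}}(f)_p\ge ca_{j+1}/4\ge\beta_S\qquad\text{for }S_j\le S<S_{j+1}.\qquad∎$$

### B.2 Thin Ridges

**Lemma B.2.** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous, definable and not a polynomial. There is a continuous $\theta$ with $\theta(0)=1$ and $|\theta(t)|\le C/(1+t^2)$ that is a locally uniform limit of $\sigma$-networks of one fixed architecture with at most two hidden layers.*

*Proof.* Suppose first that $|\sigma(t)|\le|t|^m$ for large $|t|$, for some integer $m\ge1$. By o-minimality, each derivative of $\sigma$ exists, is monotone and has constant sign near $+\infty$ and near $-\infty$. The mean value theorem, applied between $t/2$ and $t$ or between $t$ and $2t$, gives $\sigma^{(k)}(t)=O(|t|^{m-k})$ by induction. Hence the unit-step difference $\Delta^{m+2}\sigma$ is $O(t^{-2})$.

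This difference is not identically zero. If it were, $\sigma$ would agree on $\mathbb Z$ with a polynomial of degree below $m+2$. By o-minimality they would agree on a half-line, and the difference equation would extend the equality to $\mathbb R$. So we may take $\theta$ to be a scaled translate of $\Delta^{m+2}\sigma$.

In the remaining case, after reflections, $\sigma$ is not polynomially bounded at $+\infty$, and $\sigma,\sigma'>0$ there. Put $\rho=\sigma/\sigma'>0$. By o-minimality, $\rho'$ has a limit in $[0,\infty]$. A positive limit would give $\sigma'/\sigma\le C/t$ and hence polynomial growth. Thus $\rho'\to0$. It follows that $\rho(a+v\rho(a))/\rho(a)\to1$ locally uniformly in $v$ as $a\to\infty$. Therefore
$$\log\frac{\sigma(a+t\rho(a))}{\sigma(a)}=\int_0^t\frac{\rho(a)}{\rho(a+v\rho(a))}\,dv\longrightarrow t.$$
So $e^t$ is a limit of single neurons. Take $\theta(t)=\exp(2-e^t-e^{-t})$. ∎

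Say that a continuous $u:[-1,1]^n\to[-\frac12,\frac12]$ *evades size $S$* if every sequence $h_\nu$ of circuits of size at most $S$ on $[-1,1]^{n+1}$ has a subsequence with the following property. For almost every $x$, some neighbourhood of $(x,u(x))$ misses the boundary $\partial\{h_\nu\ge\frac12\}$ for all large $\nu$.

**Lemma B.3.** *Let $\theta$ be as in Lemma B.2, let $u$ evade size $S+2$, and put $b_\Lambda(x,y)=\theta(\Lambda(y-u(x)))$. For all large $\Lambda$,*
$$E_S\big(b_\Lambda/\|b_\Lambda\|_p\big)_p\ge c,$$
*where $c>0$ depends only on $\theta$ and $p$.*

*Proof.* Choose two intervals of the same length $\ell$ inside some $[-R,R]$, with $\theta\ge3/4$ on one and $\theta\le1/4$ on the other. Take any $\Lambda_\nu\to\infty$ and any circuits $h_\nu$ of size at most $S+2$. Pass to a subsequence as in the definition.

For almost every $x$ and all large $\nu$, the vertical segment $|y-u(x)|\le R/\Lambda_\nu$ misses the boundary. So either $h_\nu\ge1/2$ on the whole segment, or $h_\nu<1/2$ on the whole segment. In both cases $|h_\nu-b_{\Lambda_\nu}|\ge1/4$ on a part of length $\ell/\Lambda_\nu$. By Fatou's lemma, and directly when $p=\infty$,
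$$\liminf_{\Lambda\to\infty}\Lambda^{1/p}E_{S+2}(b_\Lambda)_p\ge\tfrac14(2^n\ell)^{1/p}.$$
On the other hand, $\|b_\Lambda\|_p\le(2^n/\Lambda)^{1/p}\|\theta\|_{L^p(\mathbb R)}$. Rescaling a circuit costs two gates, so the claim follows. ∎

### B.3 Proof of Theorem 3.1

**Lemma B.4.** *Let $\varsigma:\mathbb R^n\to\mathbb R$ be continuous, definable and not semi-algebraic. For every $D$ there is a cube $B$ such that $\{x\in B:P(x,\varsigma(x))=0\}$ is a null set for every non-zero polynomial $P$ of degree at most $D$.*

*Proof.* Let $V_x$ be the space of polynomials $P$ of degree at most $D$ for which $P(\cdot,\varsigma(\cdot))$ vanishes near $x$. The function $\dim V_x$ is definable, so it is constant on the cells of some cell decomposition. Also $V_x\subseteq V_{x'}$ for $x'$ near $x$. Hence $V_x$ is constant on each open cell.

Suppose it is non-zero on every open cell. Multiply together one non-zero element from each. By continuity, the product $P$ vanishes on the whole graph of $\varsigma$. Take a cylindrical algebraic decomposition adapted to $P$. Over each of its open base cells, the zeros of $P$ form finitely many disjoint graphs of continuous semi-algebraic functions. By connectedness, $\varsigma$ is one of these functions. The graph of $\varsigma$ is the closure of the union of these pieces, so it is semi-algebraic. This is a contradiction.

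Thus $V_x=0$ on some open cell, and we take $B$ inside it. The sets in the statement are definable with empty interior, so they are null. ∎

**The case of a non-semi-algebraic $\varsigma\in\mathcal A$.** A function on $\mathbb R^n$ that is polynomial in each variable separately is a polynomial [27]. So the restriction $\sigma$ of $\varsigma$ to some line is not a polynomial. Let $\theta$ be given by Lemma B.2.

Fix $S$. There are finitely many circuit graphs of size at most $S+2$. Apply quantifier elimination to each, treating its constants as variables. This gives a $D$ such that every boundary $\partial\{h\ge\frac12\}$ lies in the zero set of a non-zero polynomial of degree at most $D$. One takes the product of those defining polynomials that do not vanish identically once the constants are substituted.

Let $B=x_0+[-a,a]^n$ be the cube from Lemma B.4. Put $u(x)=\kappa\,\varsigma(x_0+ax)$, with $\kappa>0$ so small that $|u|\le1/2$.

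We claim that $u$ evades size $S+2$. Given $h_\nu$, normalize the corresponding polynomials $P_\nu$ to have norm one. Pass to a subsequence with $P_\nu\to P\ne0$. For almost every $x$ we have $P(x,u(x))\ne0$. Then, for large $\nu$, the polynomial $P_\nu$ has no zero in a fixed neighbourhood of $(x,u(x))$, as required.

One neuron computes $u$. Another approximates the coordinate $y$ arbitrarily well, by a difference quotient at a point where $\sigma'\ne0$. So $b_\Lambda$ is a uniform limit of $\mathcal A$NNs of one fixed architecture. This architecture has at most three hidden layers and does not depend on $S$ or $\Lambda$. By Lemma B.3, the hypothesis of Lemma B.1 holds for every $p$. Hence $\mathcal A$NNs outrun circuits. The same hypothesis with $p=\infty$ shows that statement (2) fails.

**The semi-algebraic case.** There are finitely many architectures of size at most $W$. Fix one, and let $F_w$ be its realization with weights $w$. The set $\{(w,x,t):F_w(x)\ge t\}$ is closed and semi-algebraic. By the finiteness theorem [24, Theorem 2.7.2], it is a finite union of finite intersections of sets of the form $\{P\ge0\}$. So it equals $\{H\ge0\}$, where $H$ is a maximum of minima of polynomials. In particular, $H$ is a fixed circuit.

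Suppose $|F_w|\le1$ on the cube, and put $t_j=-1+j\varepsilon$. The function $H(w,\cdot,t_j)$ is negative on the compact part of the cube where $F_w\le t_{j-1}$. So for large $\lambda$,
$$\chi_j=\min\{1,\max\{0,\,1+\lambda H(w,\cdot,t_j)\}\}$$
equals $0$ where $F_w\le t_{j-1}$ and $1$ where $F_w\ge t_j$. The circuit
$$-1+\varepsilon\sum_{j=1}^{\lceil2/\varepsilon\rceil}\chi_j$$
is within $\varepsilon$ of $F_w$, and its size does not depend on $w$. ∎

### B.4 Proof of Theorem 4.1

The next lemma is an instance of Risch's principle that implicitly elementary integrals are elementary. We include a proof by Ax's method of differential forms [28].

**Lemma B.5.** *The function $F(x)=\int_0^xe^{-t^2/2}dt$ is not definable in $\mathbb R_{\exp}$ on any interval.*

*Proof.* Suppose it is. Functions definable in $\mathbb R_{\exp}$ are piecewise implicitly defined [23]. That is, on a subinterval there are analytic functions $f_0=x,\ f_1=F,\ f_2,\dots,f_m$ satisfying $m$ real polynomial equations in the $f_i$ and $e^{f_i}$, whose total Jacobian with respect to $f_1,\dots,f_m$ is invertible. After adding one unknown and one equation, we may assume $f_2=-x^2/2$.

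Let $K$ be the field generated over $\mathbb R$ by the $f_i$ and $e^{f_i}$. By implicit differentiation, $\partial=d/dx$ preserves $K$. We work in the Kähler differentials of $K/\mathbb R$. Elements of $K$ are algebraically independent exactly when their differentials are linearly independent.

The forms $\omega_i=\mathrm df_i-\mathrm d(e^{f_i})/e^{f_i}$ are closed and vanish on $\partial$. Differentiating the equations shows that they span all differentials together with $\mathrm dx$. So they span the forms that vanish on $\partial$.

Put $E=e^{f_2}$ and $\zeta=\mathrm dF-E\,\mathrm dx$. Then $\zeta$ vanishes on $\partial$. Since $\mathrm dE=-xE\,\mathrm dx-E\omega_2$,
$$\mathrm d\zeta=E\,\omega_2\wedge\mathrm dx.$$
We have $\omega_2\ne0$, because $x$ and $E$ are algebraically independent. Write $\zeta=\sum a_i\omega_i$ over a maximal independent subfamily containing $\omega_2$. Contracting $\mathrm d\zeta=\sum\mathrm da_i\wedge\omega_i$ with $\partial$ gives
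$$\sum a_i'\,\omega_i=-E\,\omega_2.$$
So $a_2+F$ and all the other $a_i$ are real constants. Hence $\mathrm d\zeta=\omega_2\wedge\mathrm dF$.

Comparing the two formulas for $\mathrm d\zeta$ gives $\omega_2\wedge\zeta=0$. Thus $\mathrm dF$ lies in the span of $\mathrm dx$ and $\mathrm dE$, and $F$ is algebraic over $\mathbb R(x,E)$. This contradicts Liouville's theorem that $F$ is not elementary. ∎

We now show that $u=\frac12\operatorname{GELU}$ on $[-1,1]$ evades every size $S$ of elementary circuits. The boundaries $\partial\{h_\nu\ge\frac12\}$ are compact, have dimension at most one, and belong to one $\mathbb R_{\exp}$-definable family. If infinitely many are empty, we are done. Otherwise a subsequence has a Hausdorff limit $Z$.

In an o-minimal expansion of the real field, Hausdorff limits of a definable family of compact sets are definable, and their dimension does not exceed the largest dimension of the sets in the sequence [22]. So $Z$ is a finite union of points, vertical segments and graphs of $\mathbb R_{\exp}$-definable functions.

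The set on which $u$ agrees with one of these functions is definable in $\mathbb R_{\rm an,\exp}$. By Lemma B.5 it contains no interval, so it is finite. Hence $(x,u(x))\notin Z$ for almost every $x$, and $u$ evades size $S$. Lemmas B.1–B.3 now apply exactly as in Section B.3. ∎

## Appendix C. Proof of Theorem 3.3

We take $\sigma=G\circ\arctan$, where $G$ is the identity plus a rapidly decreasing series of periodic functions. The $k$-th term stores a large table. A difference operator with $2^{k-1}$ terms erases all earlier tables exactly, however complicated they are, and the later tables are too small to matter.

**Step 1: The tables.** Fix $k\ge3$ and put $\varepsilon_k=\frac12\alpha_{8^{k+1}}$. Choose finite $\varepsilon_k$-nets of $K_1,\dots,K_k$. By Kolmogorov's theorem [29], each function in these nets can be written as
$$\sum_{l=0}^{2d}\chi_l\Big(\sum_{i=1}^d\psi_{li}(x_i)\Big),\tag{C.1}$$
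where $d$ is its input dimension and all $\chi_l,\psi_{li}$ are continuous univariate functions. Restrict each $\chi_l$ to a compact interval containing the $1$-neighbourhood of the range of its argument.

Let $\Psi_k$ be the finite collection of all these univariate functions. By uniform continuity, there is $\gamma_k>0$ such that errors of at most $3\gamma_k$ in them keep all arguments in their intervals and change each sum (C.1) by at most $\varepsilon_k$.

Put $\tau_j=\pi^{-j}$ for $j\ge1$. These numbers have irrational ratios and sum to less than $1/2$. Choose injective affine maps $a_\psi$ sending the domains of the $\psi\in\Psi_k$ to disjoint compact subintervals of $(0,\tan(\tau_k/2))$. Some continuous $\tau_k$-periodic function of mean zero takes the value $\psi(u)$ at every point $\arctan a_\psi(u)$. By Fejér's theorem, there is a real trigonometric polynomial $R_k$ of period $\tau_k$ and mean zero with
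$$|R_k(\arctan a_\psi(u))-\psi(u)|\le\gamma_k\qquad\text{for all }\psi\in\Psi_k.\tag{C.2}$$

**Step 2: The activation.** Let $\Delta_\tau f(t)=f(t+\tau)-f(t)$ and $\mathcal L_k=\Delta_{\tau_1}\cdots\Delta_{\tau_{k-1}}$. This operator multiplies $e^{2\pi i\nu t/\tau_k}$ by
$$\prod_{j<k}\big(e^{2\pi i\nu\tau_j/\tau_k}-1\big),$$
which is non-zero for every integer $\nu\ne0$. So there is a real trigonometric polynomial $T_k$ of period $\tau_k$ with $\mathcal L_kT_k=R_k$.

Choose $\eta_j>0$ recursively, for $j\ge3$, so small that
$$\eta_j\max_{|z|\le j}|T_j(z)|\le2^{-j},\qquad \eta_j\sup_{\mathbb R}|T_j|\le4^{-j}\eta_k\gamma_k\quad\text{for }3\le k<j.$$
Define
$$G(z)=z+\sum_{j\ge3}\eta_jT_j(z),\qquad\sigma=G\circ\arctan.$$
The function $G$ is entire, and Cauchy's estimate gives $|G'-1|\le1/4$ on $[-2,2]$. Hence $\sigma$ is bounded, strictly increasing and analytic. It is definable in $\mathbb R_{\rm an}$, because both $\arctan$ and $G|_{[-2,2]}$ are.

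For $k\ge3$, the operator $\mathcal L_k$ annihilates the identity and $T_3,\dots,T_{k-1}$. It has norm at most $2^{k-1}$ on bounded functions. Therefore
$$\sup_{\mathbb R}\big|\eta_k^{-1}\mathcal L_kG-R_k\big|\le2^{k-1}\sum_{j>k}4^{-j}\gamma_k\le\gamma_k.\tag{C.3}$$

**Step 3: Reading a table.** Let $v=a_\psi(u)$. Then $\mathcal L_kG(\arctan v)$ is a signed sum of $2^{k-1}$ terms $G(\arctan v+\tau)$. Here $\tau$ runs over the subset sums of $\tau_1,\dots,\tau_{k-1}$, so $0<\arctan v+\tau<1/2$.

For $\tau=0$ the term is $\sigma(v)$, and one neuron approximates $v$ by a difference quotient. For $\tau>0$, the addition formula for the tangent gives
$$G(\arctan v+\tau)=\sigma\Big(-\cot\tau+\frac{1+\cot^2\tau}{\cot\tau-v}\Big),\qquad\cot\tau-v>0.$$
One neuron approximates the reciprocal arbitrarily well on compact subsets of $(0,\infty)$, since
$$\frac{\Lambda\,\big(G(\pi/2)-\sigma(\Lambda z)\big)}{G'(\pi/2)}\longrightarrow\frac1z\qquad\text{as }\Lambda\to\infty.$$
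Combining this with (C.2) and (C.3), each $\psi\in\Psi_k$ is computed within $3\gamma_k$ by a $\sigma$-network with two hidden layers of $2^{k-1}$ neurons each.

**Step 4: Assembly.** Insert these networks into (C.1). The result has four hidden layers, size $O(d^24^k)$, and error at most $\varepsilon_k$.

Fix $j$. For large $k$ we have $k\ge j$, and the size is at most $8^k$. So, whenever $8^k\le W<8^{k+1}$, every $f\in K_j$ is within $2\varepsilon_k\le\alpha_W$ of a network of size at most $W$. ∎

## References

1. A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705.
2. A. Kratsios, G. Cousins, H. Sáez de Ocáriz Borde, B. J. Kim, S. Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097.
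3. S. Zhang, J. Lu, H. Zhao. Deep network approximation: beyond ReLU to diverse activation functions. *JMLR* 25 (2024).
4. M. Tang, A. Townsend. Rational neural networks have expressivity advantages. arXiv:2602.12390.
5. R. P. Brent. Fast multiple-precision evaluation of elementary functions. *J. ACM* 23 (1976).
6. J. M. Borwein, P. B. Borwein. *Pi and the AGM*. Wiley, 1987.
7. R. Gribonval, G. Kutyniok, M. Nielsen, F. Voigtlaender. Approximation spaces of deep neural networks. *Constr. Approx.* 55 (2022).
8. W. Maass, G. Schnitger, E. Sontag. On the computational power of sigmoid versus Boolean threshold circuits. *FOCS*, 1991.
9. P. Koiran. VC dimension in circuit complexity. *CCC*, 1996.
10. J. Li, D. Reichman, R. Williams, T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910.
11. W. Baur, V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22 (1983).
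12. M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.
13. V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25 (1999).
14. D. Yarotsky. Elementary superexpressive activations. *ICML*, 2021.
15. M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54 (1997).
16. G. Binyamini, D. Novikov. Tameness in geometry and arithmetic: beyond o-minimality. *Proc. ICM*, 2022.
17. D. Coman, E. Poletsky. Bernstein–Walsh inequalities and the exponential curve in $\mathbb C^2$. *Proc. AMS* 131 (2003).
18. S. Goebbels. On sharpness of error bounds for single hidden layer feedforward neural networks. arXiv:1811.05199.
19. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
20. A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. AMS* 9 (1996); L. van den Dries, C. Miller, On the real exponential field with restricted analytic functions, *Israel J. Math.* 85 (1994).
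21. P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508 (1999).
22. L. van den Dries, Limit sets in o-minimal structures, in *O-minimal Structures (Lisbon 2003)*, 2005; J.-M. Lion, P. Speissegger, A geometric proof of the definability of Hausdorff limits, *Selecta Math.* 10 (2004).
23. G. O. Jones, A. J. Wilkie. Locally polynomially bounded structures. *Bull. London Math. Soc.* 40 (2008).
24. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
25. J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24 (1983).
26. M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bull. Soc. Math. France* 117 (1989).
27. F. W. Carroll. A polynomial in each variable separately is a polynomial. *Amer. Math. Monthly* 68 (1961).
28. J. Ax, On Schanuel's conjectures, *Ann. of Math.* 93 (1971); R. H. Risch, Implicitly elementary integrals are elementary, *Proc. AMS* 57 (1976).
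29. A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114 (1957).
30. P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18 (1995).
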